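\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{examp}{Example}
\newtheorem{myremark}{Remark}

\begin{document}

\title{Multi-Server Coded Caching over Linear Networks:\\ Zero-Forcing Followed by an Erasure Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $L$ servers connected through a linear network to $K$ users, each of which can cache $M$ of the $N$ library files. Shariatpanahi, Motahari and Khalaj proved that, for integer $t=KM/N$ and a random network over a large field, the normalized coding delay $(K-t)/\min(K,L+t)$ is achievable with high probability. We give a short proof of this theorem for all $K$, $L$ and $t$. The servers form the signals of ordinary zero-forcing and transmit parities of these signals. The scheme is deterministic and uses the same file splitting as the original one. It requires only that the transfer matrix be known and that every $\min(K,L)$ of its rows be linearly independent. We also give a short, separate proof of the same authors' results for flexible networks.
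\end{abstract}

\section{Introduction}

Memory placed near the users of a network can be filled when traffic is light and used to shorten delivery when traffic is heavy. Maddah-Ali and Niesen \cite{MN} showed that coding greatly increases this benefit. If each of $K$ users stores a fraction $t/K$ of the library, one server can serve $t+1$ users with each transmission.

Shariatpanahi, Motahari and Khalaj \cite{SMK} extended the problem to $L$ servers. Over a linear network without caches, these servers can serve $L$ users at once by zero-forcing. Theorem~4 of \cite{SMK} shows that the two gains add, so that $\min(K,L+t)$ users are served at once. Its proof builds a coded message for each set of $t+1$ users and gives each message a precoder subject to orthogonality and non-orthogonality constraints. It then repeats the superposition of these messages with random coefficients until each user has an invertible system of equations.

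Several other schemes reach the same gain. Naderializadeh, Maddah-Ali and Avestimehr \cite{NMA}, working in a more general wireless model, precode each requested piece separately. They label the pieces by pairs of permutations and schedule them along circular orderings of the users. Lampiris and Elia \cite{LE20}, in a study of unequal caches, put one coded message and $L-1$ uncoded pieces behind a single matrix inverse. They match the two kinds of data and count the appearances of each sub-file in its different roles. The arrays of \cite{MAPDA,EPDA} give a general language for such schedules. In all these approaches, one arranges pieces cached by different users into slots, and verifies that each unwanted piece in a slot is either nulled or cached at each user being served.

The work closest to ours is another scheme of Lampiris and Elia \cite{LE18}. It divides the users into fixed groups of size $L$ with identical caches, and adds the zero-forcing signals of disjoint groups. Its analysis is very short, but it attains $L+t$ under the condition that $L$ divides both $K$ and $t$.

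In this paper we let the zero-forcing sets overlap, and treat their signals as the symbols of an erasure code. For $L\le K-t$, the argument is as follows. Ordinary zero-forcing delivers the uncached data in normalized time $(K-t)/L$. If each of its signals is built from pieces cached by the same $t$ users, then it is wanted by $L$ users and can be computed by $t$ others. Among the signals that involve a given set of $t+L$ users, each of those users therefore lacks only a fraction $L/(t+L)$. An erasure code supplies the missing fraction to all of them together, in total time
\[
\frac{K-t}{L}\cdot\frac{L}{t+L}=\frac{K-t}{t+L}.
\]

The ingredients are known. The placement is that of \cite{MN}, and the splitting over sets of $t+L$ users is that of \cite{SMK}. Cancelling zero-forced data that share a cache label appears in \cite{LE18,LE20}. Our parities are those of Yu, Maddah-Ali and Avestimehr \cite{YMA} for users who all request one file. Our contribution is the reduction of the multi-server theorem, for all parameters, to this one-file erasure problem. We are not aware of an earlier proof of this form. No result of the cited papers is assumed below.

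We write $[K]=\{1,\dots,K\}$, and $\mathbf h\cdot\mathbf X$ for the row vector $\mathbf h^{\mathsf T}\mathbf X$. A $t$-subset is a subset with $t$ elements. We will use the fact that a given element of an $n$-element set belongs to a fraction $t/n$ of its $t$-subsets.

Section~\ref{Sec_Model} describes the model and Section~\ref{Sec_Results} states the results. Section~\ref{Sec_Linear} contains the whole proof of the main theorem. Section~\ref{Sec_Flexible} treats flexible networks, and Section~\ref{Sec_Conclusions} concludes.

\section{Model and Assumptions}\label{Sec_Model}

We use the model of \cite{SMK}. Each of $L$ servers holds files $W_1,\dots,W_N$ of $F$ bits, written as $F/m$ symbols of $\mathbb F_q$, where $q=2^m$. In the placement phase, each of $K$ users stores at most $MF$ bits. In the delivery phase, user $k$ requests $W_{d_k}$, and the requests are announced to all. In each time slot the servers send a vector $\mathbf s\in\mathbb F_q^L$ and each user receives one symbol. The coding delay $T_C$ of a scheme is the number of slots needed, for the worst requests, until every user recovers its file exactly. Its minimum over all schemes is $D^*(M)$.

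We consider two classes of networks.
\begin{itemize}
\item \textbf{Linear Networks.} User $k$ receives $\mathbf h_k\cdot\mathbf s$, where $\mathbf h_k^{\mathsf T}$ is row $k$ of a transfer matrix $\mathbf H\in\mathbb F_q^{K\times L}$. During delivery, $\mathbf H$ is fixed and known to the servers and users. In \cite{SMK} its entries are independent and uniform, and $q$ is large.
\item \textbf{Flexible Networks.} In each slot, the users may be partitioned in any way among the servers, independently of the file contents. Each user receives the symbol sent by its server.
\end{itemize}

As in \cite{SMK}, we assume that $F$ is such that all the pieces into which files are split contain a whole number of symbols.

\section{Main Results: Review and Discussion}\label{Sec_Results}

The main result is Theorem~4 of \cite{SMK}, with its condition on the network made explicit.

\begin{thm}\label{Thm_Linear}
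Consider a linear network in which every $r=\min(K,L)$ rows of $\mathbf H$ are linearly independent. Then, for $t=KM/N\in\{0,\dots,K\}$,
\begin{equation}\label{Eq_Main}
D^*(M)\le\frac{K(1-M/N)}{\min(K,\,L+KM/N)}\,\frac Fm ,
\end{equation}
and the line segments joining these corner points are also achievable. A uniformly random $\mathbf H$ satisfies the hypothesis with probability at least $1-\binom Kr/(q-1)$.
\end{thm}
\begin{proof}
The proof is given in Section~\ref{Sec_Linear}.
\end{proof}

The following example, which is also treated in \cite{SMK}, shows the method.

\begin{examp}[$L=2$, $K=N=3$, $M=1$]\label{Examp_1}
Split each of the files $A,B,C$ into three parts, and let user $i$ cache $A_i,B_i,C_i$. Suppose that users $1,2,3$ request $A,B,C$. Ordinary zero-forcing would send three blocks $\mathbf X_1,\mathbf X_2,\mathbf X_3$, defined by
\begin{align*}
\mathbf h_2\cdot\mathbf X_1&=B_1, & \mathbf h_1\cdot\mathbf X_2&=A_2, & \mathbf h_1\cdot\mathbf X_3&=A_3,\\
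\mathbf h_3\cdot\mathbf X_1&=C_1, & \mathbf h_3\cdot\mathbf X_2&=C_2, & \mathbf h_2\cdot\mathbf X_3&=B_3 .
\end{align*}
User $i$ can compute $\mathbf X_i$ from its cache. The servers therefore send only
\[
\mathbf X_1+\mathbf X_2\qquad\text{and}\qquad \mathbf X_1+\mathbf X_3 .
\]
User $k$ knows one of $\mathbf h_k\cdot\mathbf X_1$, $\mathbf h_k\cdot\mathbf X_2$, $\mathbf h_k\cdot\mathbf X_3$, and finds the other two by subtraction. These are its two missing parts. The delay is $\frac23\frac Fm$.
\end{examp}

The general proof has the same two steps. The zero-forcing step only puts together pieces cached by the same users. The parity step does not depend on $\mathbf H$ or on the requests. As a result, there is no interference pattern to design or verify, and no need for random coefficients, counters of unused pieces, circular orderings or matchings. The case $L+t>K$ is covered by the same formulas.

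For completeness, we also prove Theorems~2 and~3 of \cite{SMK}, which concern flexible networks.

\begin{thm}\label{Thm_Flexible}
Consider a flexible network. For positive integers $p_1,\dots,p_L$ with sum at most $K$, put $\rho_i=p_i/(K-p_i+1)$ and $\rho=\sum_i\rho_i$. The pairs
\begin{equation}\label{Eq_Flexible}
(M,T_C)=\left(\frac NK\sum_{i=1}^L\frac{(p_i-1)\rho_i}{\rho},\ \frac1\rho\,\frac Fm\right),
\end{equation}
the pair $(N,0)$, and their convex combinations are achievable. If $L$ divides $K$ and $N\ge K$, the best delay so obtained is at most $4D^*(M)$ for every $M\in[0,N]$.
\end{thm}
\begin{proof}
The proof is given in Section~\ref{Sec_Flexible}.
\end{proof}

Here the scheme is that of \cite{SMK}, with symmetry in place of its counting and with $p_i=1$ allowed. The gap obtained in \cite{SMK} is $12$, and rests on the gap analysis of \cite{MN}. We prove the gap directly. For one server, the constant $4$ is known \cite{GR}, as are smaller constants \cite{WBW}.

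\section{Linear Networks: Details}\label{Sec_Linear}

\noindent\textbf{Cache Placement Strategy:} Split each file $W_n$ into equal sub-files $W_{n,\tau}$, one for each $t$-subset $\tau$ of $[K]$. User $k$ stores those with $k\in\tau$, which form a fraction $t/K=M/N$ of the library.

If $t=K$, nothing has to be sent. Otherwise put $\ell=\min(L,K-t)$, and call any set of $t+\ell=\min(K,L+t)$ users a \emph{group}.

\medskip
\noindent\textbf{Content Delivery Strategy:} For each user $k$ and each $\tau\not\ni k$, split $W_{d_k,\tau}$ into equal mini-files $V_{k,\tau}^S$, one for each group $S\supseteq\tau\cup\{k\}$. By symmetry, all mini-files have the same length.

\emph{Zero-forcing.} For each group $S$ and each $t$-subset $\tau\subset S$, let $\mathbf X_\tau^S$ be a block with $L$ rows such that
\begin{equation}\label{Eq_ZF}
\mathbf h_k\cdot\mathbf X_\tau^S=V_{k,\tau}^S\qquad\text{for all }k\in S\setminus\tau .
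\end{equation}
These $\ell\le r$ vectors $\mathbf h_k$ are independent, so a solution exists. We choose it by a fixed, public right inverse. The users in $\tau$ have cached all the right-hand sides, so each of them can compute $\mathbf X_\tau^S$.

\emph{Parities.} For each group $S$, let $a=\min S$. The servers transmit
\begin{equation}\label{Eq_Parity}
\sum_{u\in T}\mathbf X^S_{T\setminus\{u\}}\qquad\text{for each $(t+1)$-subset $T\subseteq S$ with $a\in T$.}
\end{equation}

\medskip
\noindent\textbf{Coding Delay:} Together the users lack $(K-t)F/m$ symbols. Each mini-file belongs to exactly one block, and each block carries $\ell$ mini-files. So the blocks have total length $\frac{K-t}{\ell}\frac Fm$.

Within a group, there is one block for each $t$-subset, and one transmission for each $t$-subset $T\setminus\{a\}$ that avoids $a$. The latter subsets are a fraction $\ell/(t+\ell)$ of the former. Hence
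\[
T_C=\frac{\ell}{t+\ell}\cdot\frac{K-t}{\ell}\,\frac Fm=\frac{K-t}{\min(K,L+t)}\,\frac Fm ,
\]
which is the right-hand side of (\ref{Eq_Main}).

\medskip
\noindent\textbf{Correctness Proof:} Fix a group $S$ and a user $k\in S$, and write $y_\tau=\mathbf h_k\cdot\mathbf X_\tau^S$. The user knows $y_\tau$ whenever $k\in\tau$. From (\ref{Eq_Parity}) it receives $z_T=\sum_{u\in T}y_{T\setminus\{u\}}$ whenever $a\in T$. It finds the remaining $y_\tau$, those with $k\notin\tau$, in two steps.
\begin{enumerate}
\item If $a\in\tau$, use $z_{\tau\cup\{k\}}$. Every term other than $y_\tau$ has $k$ in its index, and so is known. The user now has every $y_\tau$ with $a\in\tau$.
\item If $a\notin\tau$, use $z_{\tau\cup\{a\}}$. Every term other than $y_\tau$ has $a$ in its index, and so is known.
\end{enumerate}
By (\ref{Eq_ZF}), $y_\tau=V_{k,\tau}^S$ for $k\notin\tau$. As $S$ runs over the groups containing $k$, these are all the mini-files that user $k$ lacks. This proves (\ref{Eq_Main}).

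\medskip
The two remaining assertions are routine. For a point between two corners, divide every file in the corresponding proportion and apply one scheme to each part. For a uniformly random $\mathbf H$, fix $r$ rows. The $j$th of them lies in the span of the preceding ones with probability at most $q^{j-1-L}$, and $\sum_{j=1}^r q^{j-1-L}<1/(q-1)$. A union bound over the $\binom Kr$ sets of rows completes the proof of Theorem~\ref{Thm_Linear}. \hfill$\square$

\begin{myremark}
The particular parities (\ref{Eq_Parity}) are not essential. A group has $n=\binom{t+\ell}{t}$ blocks, and each of its users lacks $e=n\ell/(t+\ell)$ of them. If $q\ge n$, the servers may instead send the combinations given by an $e\times n$ Vandermonde matrix with distinct nodes, since any $e$ of its columns are independent. The sums (\ref{Eq_Parity}) avoid this condition on $q$. For $L=1$ there is one parity per group, and we recover the scheme of \cite{MN} up to nonzero scalars.
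\end{myremark}

\begin{myremark}
A mini-file is a fraction $1/\big(\binom Kt\binom{K-t-1}{\ell-1}\big)$ of a file, as in \cite{SMK} with $\ell$ servers. The simplification thus does not require longer files. It does not shorten them either; for that problem see \cite{LE18,MAPDA,EPDA}. As in \cite{SMK}, and unlike \cite{NMA}, a user may combine several transmissions to decode one piece.
\end{myremark}

\section{Flexible Networks: Details}\label{Sec_Flexible}

\noindent\textbf{Cache Placement Strategy:} Assign to server $i$ a part $W_n^i$ of each file, with $F_i=\rho_iF/\rho$ bits. Place these parts as in Section~\ref{Sec_Linear}, with $t=p_i-1$. This uses the memory stated in (\ref{Eq_Flexible}).

\medskip
\noindent\textbf{Content Delivery Strategy:} Divide $F/(\rho m)$ slots equally among the $K!$ orderings of the users. For a given ordering, server $1$ addresses the first $p_1$ users, server $2$ the next $p_2$, and so on. Any remaining users are attached to an arbitrary server and ignore its symbols. Over the slots in which server $i$ addresses the set $P$, it sends $\sum_{k\in P}W^i_{d_k,P\setminus\{k\}}$.

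\medskip
\noindent\textbf{Correctness Proof:} Each user in $P$ has cached all terms of this sum except its own, so it suffices to check that the sums fit in their slots. Together the users lack $(K-p_i+1)F_i$ bits of part $i$, and each sum carries $p_i$ sub-files. The sums of server $i$ therefore have total length $F_i/(\rho_im)=F/(\rho m)$. They have equal lengths, and by symmetry server $i$ addresses all $p_i$-subsets equally often. So they fit exactly, which proves (\ref{Eq_Flexible}). Convex combinations follow by dividing the files, as before.

\medskip
To bound the gap we use the following lemma, whose single-server form is in \cite[Theorem~1]{WBW}. Write $\mu=M/N$.

\begin{lem}\label{Lem_Converse}
In a flexible network with $N\ge K$, for every $s\in[K]$,
\[
D^*(M)\ge\frac{s(1-s\mu)}{\min(s,L)}\,\frac Fm .
\]
\end{lem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

Let $L$ divide $K$, and measure delay in units of $F/m$. Taking all $p_i$ equal to $p\le K/L$ gives delay $K(1-\mu)/(Lp)$ at $\mu=(p-1)/K$. For $p=K/L$ this equals $1-\mu$. Combining with $(N,0)$ gives delay $1-\mu$ for all larger $\mu$, which is optimal by Lemma~\ref{Lem_Converse} with $s=1$.

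For smaller $\mu$, put $p=\lfloor K\mu\rfloor+1$ and $x=K/p$, so that $1\le x\le K$ and $\mu<1/x$. Combining the points for $p$ and $p+1$ gives delay at most $x(1-\mu)/L$. Take $s=\lfloor(x+1)/2\rfloor\in[K]$, so that $|x-2s|\le1$. By Lemma~\ref{Lem_Converse}, it is enough to show that
\[
x(1-\nu)\le4s(1-s\nu)\qquad\text{for }0\le\nu\le1/x .
\]
Both sides are affine in $\nu$, so we check the endpoints. At $\nu=0$ we have $x\le2s+1\le4s$. At $\nu=1/x$ the right-hand side is $x-(x-2s)^2/x\ge x-1$. This proves Theorem~\ref{Thm_Flexible}. \hfill$\square$

\section{Conclusions}\label{Sec_Conclusions}

In a linear network whose known transfer matrix has every $\min(K,L)$ rows independent, the gain $\min(K,L+t)$ comes from two separate steps. For $t<K$ and $\ell=\min(L,K-t)$, zero-forcing contributes a factor $\ell$, and erasure coding of the zero-forcing signals contributes a factor $(t+\ell)/\ell$. The additive gain found in \cite{SMK} is the product of these two factors.

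\section*{Appendix A: Converse Proof}

Let the files be independent and uniform, let $Z$ be the cache contents of users $1,\dots,s$, and let $H(\cdot)$ denote entropy in bits. By the chain rule, the $N$ numbers
\[
e_n=H(W_n\mid Z,W_1,\dots,W_{n-1})
\]
have sum at least $(N-sM)F$. Let $A$ be the set of indices of the $s$ largest, and write $W_A=(W_n:n\in A)$. Since conditioning cannot increase entropy,
\[
H(W_A\mid Z)\ge\sum_{n\in A}e_n\ge\frac sN(N-sM)F=s(1-s\mu)F .
\]
Now let these $s$ users request the files in $A$. Then $W_A$ is determined by $Z$ and their $s$ received sequences, and hence also by $Z$ and the $L$ transmitted sequences. Thus $H(W_A\mid Z)\le\min(s,L)\,m\,T_C$ for every scheme, which proves Lemma~\ref{Lem_Converse}.

\end{document}
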